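# How Shrinking Receptive Fields Give a Patch-Score Diffusion Model a True Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-mode theory describes pattern formation in local diffusion models as an out-of-equilibrium phase transition, but for a fixed receptive field it predicts only a crossover. We prove that a true critical point appears when the receptive field shrinks during generation. We study the optimal patch score for the two uniform images $\pm\mathbf 1$ on $\mathbb Z^d$, in any dimension, sampled with the unmodified reverse SDE. Let $\rho$ be the patch volume times the signal-to-noise ratio $s$. When $\rho$ is held constant, fluctuations replace the mean-field soft-mode eigenvalue $\rho-\frac12$ by a strictly smaller exponent $\Lambda(\rho)$. The sum of the generated pixels in a block of side $L$ has variance of order $L^d$, $L^d\log L$ or $L^{d(1+2\Lambda)}$ according as $\Lambda$ is negative, zero or positive. The susceptibility diverges at the first zero $\rho_c$ of $\Lambda$, and $\frac12<\rho_c<\infty$. No constant $\rho$ preserves a class imposed at arbitrarily high noise. If $\rho$ grows like $A\log\log(1/s)$, the class is lost for small $A$ and preserved for large $A$.

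## 1 Introduction

Generation in diffusion models is often compared to spontaneous symmetry breaking [3, 4]. Ambrogioni [1] gave this comparison a spatial form. For the local scores of Kamb and Ganguli [2], a band of long-wavelength modes softens at a critical noise level and seeds the final domains. The quantitative predictions of [1] are derived for weak noise and a slowed schedule. For the actual sampler, that paper describes a finite crossover and argues heuristically that fluctuations displace it. An effective field theory of the same model likewise finds no sharp transition [5]. Information-theoretic results locate the noise levels at which a local denoiser must be inaccurate [6, 7], but they do not describe what it then generates. Can the sampler of a perfectly trained local model have a true critical point, and does the soft mode control it?

We answer both questions affirmatively for the two-image patch model of [1, 2], once its receptive field depends on the noise level. Trained networks behave in this way: their effective patches shrink as the noise decreases [2, 8, 9]. The key observation is that at high noise the soft-mode eigenvalue depends only on the product $\rho$ of patch volume and signal-to-noise ratio. A fixed patch sweeps $\rho$ through its critical value. A shrinking patch can hold $\rho$ constant over arbitrarily many scales, which makes it a control parameter. This schedule is natural, since for planar images with spectrum $|k|^{-2}$ it tracks the wavelength at which signal and noise are equal.

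The three regimes that we find are those of the Kesten–Stigum theorem for branching processes [10]. Physicists have found related behaviour for fields in exponentially expanding space [11, 12], which is how the image looks from a shrinking patch. Here, however, patches overlap, the dynamics is nonlinear, and there is no small parameter. We express the soft mode through a particle that is killed by the evolving image, and we determine its survival probability up to constant factors. The proof uses asymptotic coupling [13], previously applied to Feynman–Kac semigroups in [14], and the Lyapunov–Harnack approach to killed processes [15].

## 2 Background on the patch score model

The data are the images $\pm\mathbf 1$ on $\mathbb Z^d$, with equal probabilities, and the variance-preserving forward process is $x_t=\alpha x_0+\sigma\epsilon$. Suppose that the score at pixel $i$ may depend only on a centred cubic patch $\Omega_i$ of $Q$ pixels. The score-matching optimum is then [1, 2]
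$$\frac1{\sigma^2}\Big[\alpha\tanh\Big(\frac{\alpha}{\sigma^2}\sum_{j\in\Omega_i}x_j\Big)-x_i\Big].$$
We use the stochastic localization variables $s=\alpha^2/\sigma^2$ and $Y=\alpha x/\sigma^2$ [16]. The reverse SDE becomes exactly
$$dY_i=\tanh\Big(\sum_{j\in\Omega_i}Y_j\Big)ds+dW_i ,\tag{1}$$
where $s$ increases from $0$ to $\infty$ and the $W_i$ are independent Brownian motions. The eigenvalue of the uniform mode at the symmetric state, computed in [1], is
$$\lambda(0,t)=\tfrac12+(1+s)(sQ-1).\tag{2}$$
At high noise this is approximately $sQ-\frac12$, so mean-field theory places the instability at $sQ=\frac12$.

When the patch is a single pixel, (1) is the exact sampler of a fair sign. The outputs $X_i=\lim_{s\to\infty}Y_i(s)/s\in\{\pm1\}$ are then conditionally independent given $Y(s)$, with means $\tanh Y_i(s)$.

## 3 From a crossover to a critical point through shrinking receptive fields

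Given a schedule $\rho(s)$, put $\ell(s)=(\rho(s)/s)^{1/d}$. At time $s$, the patch side is the largest odd integer not exceeding $\max(\ell(s),1)$, and $Q(s)$ is the patch volume. Let $s_*$ solve $\ell(s_*)=1$.

We start (1) at a time $a\in(0,s_*]$ from
$$Y_i(a)=W_i(a)+ha,\qquad |h|\le1,$$
and write $Y^{a,h}$ for the solution and $X^{a,h}$ for the output. The choice $h=0$ is pure noise. The choice $h=1$ is a noised copy of the image $+\mathbf 1$, or equivalently the result of using the class-conditional score until time $a$. The **memory** of this early guidance is
$$M(a)=\mathbb E X_0^{a,1}.$$

We write $f\asymp g$ when $cg\le f\le Cg$. Unless stated otherwise, constants depend only on $d$ and $\rho$, and they are uniform for $\rho$ in compact subsets of $(0,\infty)$.

**Theorem 1.** *Let $d\ge1$ and let $\rho$ be constant. There is a continuous function $\Lambda:(0,\infty)\to(-\frac12,\frac12)$ with the following properties.*

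*(i) $M(a)\asymp a^{1/2-\Lambda(\rho)}$.*

*(ii) As $a\to0$, the field $X^{a,h}$ converges in law to a field $X$ that does not depend on $h$. For $L\ge2$,*
$$\Sigma(L):=\operatorname{Var}\sum_{i\in\{1,\dots,L\}^d}X_i\;\asymp\;L^d\sum_{0\le n\le d\log L}e^{2\Lambda(\rho)n}.$$

*(iii) We have $\rho e^{-2(\rho+\sqrt\rho)}-\frac12\le\Lambda(\rho)<\rho-\frac12$. Moreover $\Lambda(\rho)\ge\frac12-Ce^{-c\rho}$, with $c,C$ depending only on $d$.*

Define the susceptibility by $\chi(\rho)=\limsup_{L\to\infty}L^{-d}\Sigma(L)$.

**Corollary 2.** *The function $\Lambda$ has a first zero $\rho_c$, and $\frac12<\rho_c<\infty$.*

- *If $\Lambda<0$, then $\chi\asymp1/|\Lambda|$. In particular, $\chi$ is finite for $\rho<\rho_c$ and tends to infinity as $\rho\uparrow\rho_c$.*
- *At $\rho_c$, we have $\Sigma(L)\asymp L^d\log L$.*
- *For each $\rho$ with $\Lambda>0$, and hence for all large $\rho$, $\Sigma(L)$ has order $L^{d(1+2\Lambda)}$.*

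*Proof.* By (iii), $\Lambda$ is negative on $(0,\frac12]$ and positive for large $\rho$. Use continuity and sum the geometric series in (ii). ∎

The soft-mode criterion is therefore exact once (2) is replaced by $\Lambda$. The shift $\rho_c>\frac12$ has the direction predicted in [1].

Since $\Lambda<\frac12$, no constant $\rho$ produces long-range order. The next theorem determines how much more context is needed, up to a constant factor.

**Theorem 3.** *Let $\rho(s)=A\log\log(e^e+1/s)$ with $A>0$. There are constants $0<A_0<A_1<\infty$, depending only on $d$, such that $M(a)\to0$ as $a\to0$ if $A\le A_0$, while $M(a)\ge\frac12$ for all $a\le s_*$ if $A\ge A_1$.*

The second case is spontaneous symmetry breaking: a bias applied for an arbitrarily short initial time magnetizes the output.

## 4 Analysis of the soft mode

### 4.1 A field equation

We identify each pixel with the unit cell around it and use the sup norm on $\mathbb R^d$. Let $W$ be white noise on $\mathbb R^d\times(0,\infty)$, with filtration $\mathcal F_s$. Then $W_i(s)$ is the noise in cell $i$ up to time $s$.

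For $p=(z,s)$ with $s\le s_*$, let the window $\Omega(p)$ be the union of the cells in the patch of the pixel containing $z$. Define
$$B_p=\Omega(p)\times(0,s],\qquad B_p^a=\Omega(p)\times(a,s].$$
The relation $z'\in\Omega(z,s)$ is symmetric and implies $|z'-z|\le\ell(s)$. Also $3^{-d}\rho(s)\le|B_p|=sQ(s)\le\rho(s)$.

The patch sum $S$ appearing in (1) solves
$$S(p)=\zeta(p)+W(B_p^a)+\int_{B_p^a}\tanh S,\qquad a\le s\le s_*,\tag{3}$$
where $\zeta(p)=W(\Omega(p)\times(0,a])+haQ(s)$. We call $\zeta$ the *input*. Picard iteration gives a unique solution for every measurable input, and the solution increases with the input. Absorbing the noise and drift from $(a,b]$ into $\zeta$ restarts (3) at time $b$.

We repeatedly use the following consequence of the Hölder continuity of the Brownian sheet and Fernique's theorem. All rectangles are axis-parallel.

**(G)** Fix a rectangle of volume $v$ in $\mathbb R^d\times(0,\infty)$. The supremum of $|W(B)|/\sqrt v$ over its subrectangles exceeds $y$ with probability at most $Ce^{-cy^2}$. The same holds for $|W(B)-W(B')|/(\sqrt v\,\delta^{1/4})$, over pairs whose corresponding faces differ by at most a fraction $\delta$ of the corresponding side of the fixed rectangle. The constants depend only on $d$.

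### 4.2 The soft mode as a killed particle

Let $\rho$ be constant, so that $s_*=\rho$, and set
$$s_n=\rho e^{-n},\qquad \ell_n=\ell(s_n)=e^{n/d}.$$
For a cubic block $U$ of $L^d$ cells, define
$$F=\sum_{i\in U}\tanh Y_i(\rho),\qquad \Phi_r(y)=\mathbb E[F\mid Y(r)=y],\qquad \Gamma_i(r)=\partial_i\Phi_r(Y(r)).$$

Let $\xi$ be a particle, independent of $W$, which jumps at rate $Q(s)$ to a uniform point of $\Omega(\xi,s)$. Let $\Psi_{r,r'}$ be the product of $\operatorname{sech}^2S(p)$ over its landing points $p$ during $(r,r']$. This is its survival probability if each landing kills it with probability $\tanh^2S(p)$.

The derivative $\psi$ of $S$ with respect to $Y_i(r)$ satisfies
$$\psi(p)=\mathbf 1\{i\in\Omega(p)\}+\int_{B_p^r}\psi\operatorname{sech}^2S.$$
The Neumann series of this equation is an integral over sequences of landing points. Under the law of $\xi$, each admissible sequence has density $e^{-\int Q}$. Hence, with $\xi(r)=i$,
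$$\Gamma_i(r)=e^{\int_r^\rho Q}\;\mathbb E\big[\Psi_{r,\rho}\operatorname{sech}^2S(\xi(\rho),\rho)\,\mathbf 1\{\xi(\rho)\in U\}\,\big|\,\mathcal F_r\big]\ge0.\tag{4}$$
Mean-field theory sets $\Psi=1$. The next proposition shows that the correction to the exponent is the killing rate $\nu$.

**Proposition 4.** *There is a continuous function $\nu(\rho)$, with $0<\nu\le\rho(1-e^{-2(\rho+\sqrt\rho)})$, for which the following holds. Put*
$$\Lambda=\rho-\tfrac12-\nu,\qquad R_n=e^{(1/2+\Lambda)n}.$$
*For $s_{n+1}<r\le s_n$, $a\le r$, $|h|\le1$ and $L\ge1$,*
$$\|\Gamma_i(r)\|_{L^2}\le CR_ne^{-c\operatorname{dist}(i,U)/\ell_n},\tag{5}$$
$$\sum_{\operatorname{dist}(i,U)\le C\ell_n}\mathbb E\Gamma_i(r)\ge cL^dR_n.\tag{6}$$
*The bound (5) remains true if $Y(r)$ is replaced by $W(r)+v$, where $v$ is $\mathcal F_r$-measurable and $|v_i|\le r$.*

The proof is given in Appendices A–C.

## 5 Predicting correlations and memory

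We now prove Theorem 1, except for the large-$\rho$ bound in (iii). The other bounds in (iii), the continuity of $\Lambda$ and the inequality $\Lambda>-\frac12$ are contained in Proposition 4.

**Memory.** Let $s_{n+1}<a\le s_n$ and take $L=\lceil\ell_n\rceil$. By (5) and (6),
$$\partial_h\mathbb EF=a\sum_i\mathbb E\Gamma_i(a)\asymp aL^dR_n .$$
The mean of $F$ is $0$ at $h=0$ and $L^dM(a)$ at $h=1$. Thus $M(a)\asymp aR_n$, which is (i).

**Lower bound on the variance.** For $b\ge a$, the Clark–Ocone formula [17] gives
$$\operatorname{Var}F=\operatorname{Var}\Phi_b(Y(b))+\int_b^\rho\sum_i\mathbb E\,\Gamma_i(r)^2\,dr.\tag{7}$$
Apply Cauchy–Schwarz to (6) and use $s_nR_n^2=\rho e^{2\Lambda n}$. This gives
$$\operatorname{Var}F\ge c\sum_{n:\,s_{n+1}\ge a}e^{2\Lambda n}\frac{L^{2d}}{(L+\ell_n)^d}.\tag{8}$$
For $L=1$ the left side is at most $1$. Letting $a\to0$ shows that $\sum_ne^{(2\Lambda-1)n}<\infty$. Therefore $\Lambda<\frac12$, and $M(a)\to0$.

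**Existence of the limit.** If $a'<a$, then $Y^{a',h}$ lies between $Y^{a,-1}$ and $Y^{a,1}$ after time $a$. The corresponding bounds on $\tanh Y_i(\rho)$ differ by $2M(a)$ in mean. Hence $\tanh Y_i^{a,h}(\rho)$ converges in $L^1$ to a limit independent of $h$, and the outputs converge in law. The terms of (8) with $\ell_n\le L$ give the lower bound in (ii).

**Upper bound on the variance.** Take $n=\lfloor d\log L\rfloor$ and $b=s_n\ge a$ in (7). By (5), the integral is at most $CL^d\sum_{k<n}e^{2\Lambda k}$.

For the first term, write $Y(b)=W(b)+v$ with $|v_i|\le b$. The Gaussian Poincaré inequality and (5) give
$$\operatorname{Var}\Phi_b(W(b))\le CbR_n^2L^d.$$
Integrating (5) along the segment from $W(b)$ to $W(b)+v$ gives
$$\|\Phi_b(Y(b))-\Phi_b(W(b))\|_{L^2}\le CbR_nL^d.$$
Since $bL^d\le e\rho$, the first term of (7) is at most $CL^de^{2\Lambda n}$. Passing from $F$ to $\sum_{i\in U}X_i$ adds between $0$ and $L^d$ to the variance. This proves (ii).

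## 6 Droplets and the onset of long-range order

In this section $\rho(s)$ is either constant or as in Theorem 3, and constants depend only on $d$. Both schedules are nonincreasing and satisfy $\rho(s/e)\le2\rho(s)$.

### 6.1 Persistence of droplets

A sufficiently wide droplet survives because the patch shrinks faster than the droplet erodes.

**Lemma 5.** *Let $w\ge0$, $a\le b\le s_*$ and $\mathcal R=\{(z,s):a\le s\le b,\ |z|\le w+8d\,\ell(s)\}$. Suppose that every $p\in\mathcal R$ satisfies $|B_p|\ge4$ and*
$$\zeta(p)+W(B_p^a)\ge aQ(s)-|B_p|/4 .$$
*Then the solution of (3) satisfies $S(p)\ge|B_p|/4$ on $\mathcal R$.*

*Proof.* Let $p=(z,s)\in\mathcal R$ and $(z',r)\in B_p^a\setminus\mathcal R$. Then $8d\,\ell(r)<(8d+1)\ell(s)$. Since $\ell(r)\ge(s/r)^{1/d}\ell(s)$, this forces $r>7s/8$. Thus $|B_p^a\setminus\mathcal R|\le|B_p|/8$.

If a Picard iterate is at least $1$ on $\mathcal R$, its hyperbolic tangent is at least $\frac34$ there. The next iterate is then at least
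$$|B_p|\big(-\tfrac14+\tfrac34\cdot\tfrac78-\tfrac18\big)\ge|B_p|/4\ge1$$
on $\mathcal R$. Start the iteration from the constant $1$. ∎

Let $E_k$ be the event that $|W(B_p)|\le|B_p|/4$ whenever $s_*e^{-k-1}\le s\le s_*e^{-k}$ and $|z|\le8d\,\ell(s)$. By (G),
$$\mathbb P(E_k^c)\le Ce^{-c\rho(s_*e^{-k})}.$$
Assume that $\rho(s)\ge4\cdot3^d$ and $a\ge s_*e^{-n}$, with $n\ge1$. On $\bigcap_{k<n}E_k$, Lemma 5 and its sign reversal give $Y_0^{a,1}(s_*)\ge1$ and $Y_0^{a,-1}(s_*)\le-1$. These two solutions are always ordered, so
$$M(a)\ge\tfrac34\,\mathbb P\Big(\bigcap_{k<n}E_k\Big).\tag{9}$$

The Gaussian correlation inequality [18] states that symmetric convex events of a centred Gaussian measure are positively correlated. For large constant $\rho$, it turns (9) into $M(s_n)\ge\frac34(1-Ce^{-c\rho})^n$. Comparison with (i) gives $\frac12-\Lambda\le Ce^{-c\rho}$. Enlarging $C$ covers the remaining values of $\rho$ and completes the proof of Theorem 1. ∎

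For the schedule of Theorem 3, $\sum_k\mathbb P(E_k^c)\le\frac13$ when $A$ is large. Then (9) gives $M(a)\ge\frac12$.

### 6.2 Loss of memory through nucleation

For small $A$ we show that rare droplets erase the past. The first step is that approximate agreement near the origin suffices.

**Lemma 6.** *Let $b\le s_*$, $\rho(b)\ge1$ and $N=3d\rho(b)$. Start (1) at time $b$ from configurations $y,y'$ with bounded difference and*
$$|y_i-y_i'|\le\delta b\exp\big((|i|/\ell(b)-N)_+\big).$$
*Then the two means of $\tanh Y_0(s_*)$ differ by at most $C\rho(b)^{(d+3)/2}\delta$.*

*Proof.* Use the same noise for both solutions. At sites with $|i|\le N\ell(s)$, replace the drift of the second solution by that of the first. Put
$$f_i(s)=\delta b\exp\big((|i|/\ell(s)-N)_+\big).$$
At the modified sites the difference of the solutions does not change. At all other sites,
$$\partial_sf_i\ge\frac{N}{d\,s}f_i\ge eQ(s)f_i\ge\sum_{j\in\Omega_i}f_j .$$
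By comparison, $|Y_i-Y_i'|\le f_i$ at all times.

The modification of the drift is therefore at most $eQ(s)\delta b$, and it affects at most $C(N\ell(s))^d$ sites. By Girsanov's theorem, its relative entropy is at most
$$C\rho(b)^{d+3}\delta^2b^2\int_b^\infty s^{-3}ds\le C\rho(b)^{d+3}\delta^2.$$
Conclude with Pinsker's inequality and $f_0(s_*)=\delta b\le\delta\rho(b)$. ∎

Let $Y^\pm$ be the monotone limits of $Y^{a,\pm1}$ as $a\to0$. They solve (1) and are adapted to $W$. Let $\mu=\lim_{a\to0}M(a)$. Backward martingale convergence and the triviality of $\mathcal F_{0+}$ give, almost surely,
$$\mathbb E[\tanh Y_0^+(s_*)-\tanh Y_0^-(s_*)\mid\mathcal F_b]\longrightarrow2\mu\qquad(b\to0).\tag{10}$$

For large $j$, set
$$a_j=e^{-j^2},\qquad\rho_j=\rho(a_j)\sim2A\log j,\qquad b_j=a_j\rho_j^{d+3}.$$
Let $\mathcal R_j$ be the region of Lemma 5 with times $a_j,b_j$ and $w=\ell(a_j)$. Define
$$\mathcal P_j=\{|z|\le(8d+2)\ell(a_j)\}\times(a_j/2,a_j],\qquad\widetilde W=W-4\,\mathbf 1_{\mathcal P_j}\,dp .$$
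Let $\mathcal H_j$ be the event that $|\widetilde W(B_p^{b_{j+1}})|\le|B_p|/8$ for all $p\in\mathcal R_j$.

The region $\mathcal R_j$ splits into at most $\rho_j^C$ pieces, on each of which the boxes $B_p$ lie in a rectangle of volume $C\rho_j$. Also $|B_p|\ge c\rho_j$ throughout. By (G), $\mathcal H_j$ has probability at least $\frac12$ under the measure that makes $\widetilde W$ white noise. The density of that measure has second moment $e^{16|\mathcal P_j|}$, so Cauchy–Schwarz gives
$$\mathbb P(\mathcal H_j)\ge\tfrac14e^{-16|\mathcal P_j|}\ge\tfrac14e^{-C\rho_j}.$$
The events $\mathcal H_j$ depend on the disjoint time intervals $(b_{j+1},b_j]$. If $2AC<1$, their probabilities have infinite sum, and infinitely many of them occur.

The noise before $b_{j+1}$ contributes variance at most $e^{-j}$ to $W(B_p)$. By (G) and Borel–Cantelli, this contribution is eventually at most $|B_p|/8$ throughout $\mathcal R_j$.

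Take a large $j$ for which $\mathcal H_j$ occurs. On $\mathcal R_j$, the shift contributes $2a_jQ(s)$ to $W(B_p)$, and the drift before $a_j$ contributes at least $-a_jQ(s)$ to the input. Lemma 5 therefore applies to both $Y^+$ and $Y^-$. Their patch sums exceed $c\rho_j$ on $\mathcal R_j$, and so
$$0\le Y_i^+(b_j)-Y_i^-(b_j)\le2a_j+2b_je^{-2c\rho_j}\le3b_j\rho_j^{-d-3}\qquad(|i|\le\ell(a_j)).$$
At all other sites the difference is at most $2b_j$, and $|i|/\ell(b_j)\ge\rho_j^{1+3/d}$. Thus Lemma 6 applies with $\delta=3\rho_j^{-d-3}$.

The left side of (10) therefore tends to zero along a subsequence. Hence $\mu=0$, which proves Theorem 3. ∎

## 7 Conclusion and Limitations

With a shrinking receptive field, the patch model has a regime of finite susceptibility, a critical point, a regime of anomalous fluctuations and, for slightly larger patches, an ordered regime. For constant $\rho$, one renormalized soft-mode exponent determines both the block fluctuations and the effect of early guidance.

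The results concern two uniform images, the exact local score and the continuous-time stochastic sampler. They require patches that are unbounded as the noise grows, so a finite network could display these laws only over a finite range of scales. We have not proved that $\Lambda$ is monotone, so further zeros beyond $\rho_c$ are not excluded. We have also not computed $\rho_c$ or closed the gap between $A_0$ and $A_1$.

## Supplementary material: setting and outline

The appendices prove Proposition 4, with $\rho$ constant. We consider the lattice model together with a *continuum model*, in which $\Omega(z,s)$ is the cube of side $\ell(s)$ centred at $z$. Its windows also have the properties listed in Section 4.1.

Appendix A shows, for both models, that a change of input affects the survival probability only by a factor independent of the time horizon. Appendix B obtains the exponent from the scale invariance of the continuum model and transfers it to the lattice. Appendix C deduces (5) and (6).

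## A Comparison of survival probabilities

### A.1 A Lyapunov function

*Step $n$* is the interval $I_n=(s_n,s_{n-1}]$, so indices decrease as time advances. Let $\xi_n$ and $\zeta_n$ be the particle position and the input at time $s_n$. Let $\mathcal G_n$ be generated by the particle and the noise up to $s_n$.

The number $J_n$ of jumps in step $n$ is Poisson with mean at most $\rho$, and each jump has length at most $\ell_n$. In particular,
$$\mathbb P(J_j+\dots+J_k>y)\le e^{2\rho(j-k+1)-y}\qquad(j\ge k).\tag{11}$$

Put $\kappa=e^{-\rho}/2$ and fix $q\ge1$ so large that, for all $n$,
$$\|e^{3J_n}\|_{L^2}\,e^{-q/5}\le\kappa/4,\qquad e^{\rho-q/60}\le\kappa/2.\tag{12}$$
On a compact range of $\rho$, make these choices for its largest value. Define
$$\|\zeta\|_{n,\xi}=\sup_{z,\ s_n\le s\le\rho}\Big(\frac s{s_n}\Big)^{1/4}e^{-|z-\xi|/(q\ell_n)}|\zeta(z,s)|,\qquad V_n=1+\|\zeta_n\|_{n,\xi_n}^q .$$
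We consider only inputs of finite norm.

Let $\Xi_n$ be the $\|\cdot\|_{n-1,\xi_n}$ norm of $p\mapsto W(\Omega(p)\times I_n)$. Given $\mathcal G_n$, it is independent of $J_n$ and has a Gaussian tail, uniformly in $n$. To see this, consider times $s\asymp e^js_n$ and split space into cubes of side $\asymp\ell(s)$. Each cube corresponds to a rectangle of volume $O(e^{-j})$, and $O(e^j(k+1)^d)$ cubes lie within distance $k\ell_n$ of $\xi_n$. At distance $k\ell_n$ the weight is $O(e^{j/4-k/q})$. Now apply (G) and sum over the cubes and over $j$. The same argument bounds the $\|\cdot\|_{n,\xi}$ norm of $W(\Omega(p)\times(0,s_n])$.

The drift in one step adds at most $\rho$ to the norm. Since $\ell_n\le3\ell_{n-1}$, recentring gives
$$\|\zeta_{n-1}\|_{n-1,\xi_{n-1}}\le e^{3J_n/q}\big(e^{-1/4}\|\zeta_n\|_{n,\xi_n}+\rho+\Xi_n\big).\tag{13}$$
Use $(e^{-1/4}y+y')^q\le e^{-q/5}y^q+C_qy'^q$ and (12), and then iterate. We obtain
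$$\mathbb E[V_{n-1}^2\mid\mathcal G_n]^{1/2}\le\tfrac\kappa4V_n+C,\qquad\mathbb E[V_k^2\mid\mathcal G_n]^{1/2}\le CV_n\quad(k\le n).\tag{14}$$

From now on, $\Psi_{n,k}$ abbreviates $\Psi_{s_n,s_k}$, and the pair $(\xi_n,\zeta_n)$ is fixed. A step has no jump with probability at least $2\kappa$, so $\mathbb E\Psi_{n,k-1}\ge2\kappa\,\mathbb E\Psi_{n,k}$. By (14), the ratio $w_k=\mathbb E[\Psi_{n,k}V_k]/\mathbb E\Psi_{n,k}$ satisfies $w_{k-1}\le w_k/8+C$. Therefore
$$\mathbb E[\Psi_{n,k}V_k]\le CV_n\,\mathbb E\Psi_{n,k}.\tag{15}$$

### A.2 A coupling around the particle

Let $S$ solve (3) from time $a=s_n$. For a large constant $N$, put $\mathcal C_k=\{|z-\xi_k|\le N\ell_k\}\times I_k$ and $\mathcal C=\bigcup_k\mathcal C_k$. Suppose that
$$S'(p)=\zeta'(p)+\varepsilon(p)+W(B_p^a)+\int_{B_p^a}\big(\mathbf 1_{\mathcal C}\tanh S+\mathbf 1_{\mathcal C^c}\tanh S'\big).\tag{16}$$
The error $\varepsilon$ is zero except in Appendix B. Define $\zeta_k'$ by absorbing the past noise and drift of (16), but not $\varepsilon$, into $\zeta'$. Put
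$$\Delta_k=\|\zeta_k'-\zeta_k\|_{k,\xi_k},\qquad\eta_k=\sup_{z,\ s\in I_k}e^{-|z-\xi_k|/(q\ell_k)}|\varepsilon(z,s)|.$$

**Lemma 7.** *If $N$ is large enough, then in step $k$*
$$|S'-S|(z,s)\le C(\Delta_k+\eta_k)e^{|z-\xi_k|/(q\ell_k)},\qquad\Delta_{k-1}\le e^{-1/5+3J_k/q}(\Delta_k+\eta_k).$$

*Proof.* The exponential weight changes by at most a factor $e$ between $z$ and any point of its window. Also $Q(s)|I_k|\le e\rho$ on $I_k$. Gronwall's inequality gives the first bound, with $C$ independent of $N$.

The new contribution to $\zeta'_{k-1}-\zeta_{k-1}$ comes only from outside $\mathcal C_k$. It is therefore at most
$$C(\Delta_k+\eta_k)\frac{s_{k-1}}s\,e^{|z-\xi_k|/(q\ell_k)}\,\mathbf 1\{|z-\xi_k|\ge(N-1)\ell_k\}.$$
Its $\|\cdot\|_{k-1,\xi_k}$ norm is at most $C(\Delta_k+\eta_k)e^{-(N-1)(e^{1/d}-1)/q}$. Choose $N$ so that this is at most $(e^{-1/5}-e^{-1/4})(\Delta_k+\eta_k)$. The old contribution has norm at most $e^{-1/4}\Delta_k$, and recentring costs a factor $e^{3J_k/q}$. ∎

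Fix a final level $m\le n$, and define
$$\theta=\mathbf 1_{\mathcal C}(\tanh S'-\tanh S),\qquad G_k=\int_{\mathcal C_k}\theta\,dW,\qquad Z=\exp\sum_{m<k\le n}\Big(G_k-\frac12\int_{\mathcal C_k}\theta^2\Big).$$
Given the particle path, $\theta$ is bounded, adapted and supported in finite volume. By Girsanov's theorem, $W'=W-\theta\,dp$ is white noise up to time $s_m$ under $Z\,d\mathbb P$. When $\varepsilon=0$, equation (16) is (3) with input $\zeta'$ and noise $W'$.

Let $\Psi'$ be the weight of the same path in the field $S'$. The function $\log\operatorname{sech}^2$ is $2$-Lipschitz, so Lemma 7 gives
$$\log\frac{\Psi_{n,m}}{Z\Psi'_{n,m}}\le\sum_{m<k\le n}\Big[|G_k|+C(\Delta_k+\eta_k)^2+CJ_ke^{J_k/q}(\Delta_k+\eta_k)\Big].\tag{17}$$
The exponential martingale inequality gives
$$\mathbb P\big(|G_k|>y,\ \Delta_k+\eta_k\le v\mid\mathcal G_k\big)\le2e^{-cy^2/v^2}.\tag{18}$$

### A.3 A Harnack inequality

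Let $g_{n,m}(\xi,\zeta)=\mathbb E\Psi_{n,m}$ when $(\xi_n,\zeta_n)=(\xi,\zeta)$. Let $u_{n,m}=g_{n,m}(\xi,0)$, which does not depend on $\xi$.

**Lemma 8.** *For every $H$ there is $c_H>0$ such that, for all $n\ge k\ge m$,*
$$g_{n,m}(\xi,\zeta)\le CV_nu_{n,m},\qquad g_{n,m}(\xi,\zeta)\ge c_Hu_{n,m}\ \text{ if }\|\zeta\|_{n,\xi}\le H,\qquad u_{n,m}\asymp u_{n,k}u_{k,m}.$$

*Proof.* We may assume that $H$ is large. Fix $m$, and put
$$\bar g_n=\sup\frac{g_{n,m}}{V_n},\qquad\underline g_n=\inf\{g_{n,m}(\xi,\zeta):\|\zeta\|_{n,\xi}\le H\}.$$
Suppose that the norm is at most $H$. By (13), with probability at least $\kappa$ the next step has no jump and ends with norm at most $H$. Hence $\underline g_n\ge\kappa\underline g_{n-1}$.

We prove by induction on $n$ that $\bar g_n\le C_*\underline g_n$, for a constant $C_*\ge1$ chosen below. The case $n=m$ is trivial.

*Large inputs.* If $\|\zeta\|_{n,\xi}>H$, then (14) and the induction hypothesis give
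$$g_{n,m}\le\bar g_{n-1}\big(\tfrac\kappa4V_n+C\big)\le\tfrac\kappa2V_n\bar g_{n-1}\le C_*V_n\underline g_n .$$

*Small inputs.* Let $(\xi,\zeta)$ and $(\xi',\zeta')$ both have norm at most $H$. By translation we may take $\xi'=\xi$. On the lattice this also requires moving $\xi'$ within its cell, which leaves $g$ unchanged and changes the norm by at most a factor $e$. Run the coupling with $\varepsilon=0$ and $\Delta_n\le4H$.

Call step $k=n-i$ *bad* if
$$J_n+\dots+J_k>q(i+i_0)/30\qquad\text{or}\qquad|G_k|>i_1e^{-i/20},$$
where $i_0,i_1$ are constants. If no earlier step is bad, Lemma 7 gives $\Delta_k\le C_0e^{-i/10}$ with $C_0=4He^{i_0/10}$. If step $k$ is not bad either, the same bound holds for $e^{J_k/q}\Delta_k$.

When no step is bad, the right side of (17) is therefore at most a constant $\log C_1$, independent of $n$, $m$ and $C_*$. This event contributes at most
$$C_1\mathbb E[Z\Psi'_{n,m}]=C_1g_{n,m}(\xi',\zeta')$$
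to $g_{n,m}(\xi,\zeta)$.

By (11) and (18), the probability that $n-i$ is the first bad step is at most
$$\pi_i=e^{2\rho(i+1)-q(i+i_0)/30}+2\exp\big(-c\,i_1^2e^{i/10}/C_0^2\big).$$
Apply the Markov property at the end of that step, and then Cauchy–Schwarz and (14). The contribution of this event is at most
$$C_H\sqrt{\pi_i}\;\bar g_{n-i-1}\le C_H\sqrt{\pi_i}\,\kappa^{-i-1}C_*\underline g_n .$$
By (12), we can choose first $i_0$ and then $i_1$ so that $\sum_iC_H\sqrt{\pi_i}\,\kappa^{-i-1}\le\frac12$. Taking the infimum over $(\xi',\zeta')$ gives
$$g_{n,m}(\xi,\zeta)\le(C_1+C_*/2)\,\underline g_n .$$
The induction closes with $C_*=2C_1$.

Since $\underline g_n\le u_{n,m}\le\bar g_n$, the first two claims follow.

For the third, write $u_{n,m}=\mathbb E[\Psi_{n,k}\,g_{k,m}(\xi_k,\zeta_k)]$. The upper bound follows from the first claim and (15). By (15) and Markov's inequality, at least half of $\mathbb E\Psi_{n,k}$ comes from the event $V_k\le2C$. The second claim then gives the lower bound. ∎

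### A.4 Rare events under the survival weight

**Lemma 9.** *Let $n\ge j\ge k>m$. If $E\in\mathcal G_{k-1}$ and $\mathbb P(E\mid\mathcal G_j)\le\pi$, then*
$$\mathbb E[\Psi_{n,m};E]\le CV_n^2\,e^{\rho(j-k)}\sqrt\pi\;u_{n,m}.\tag{19}$$
*Moreover, for $T\ge0$,*
$$\mathbb E[\Psi_{n,0};\,|\xi_0-\xi_n|\ge T\ell_n]\le CV_n^2e^{-cT}u_{n,0}.\tag{20}$$

*Proof.* Bound the weights in steps $j,\dots,k$ by $1$. Lemma 8, Cauchy–Schwarz, (14) and (15) give
$$\mathbb E[\Psi_{n,m};E]\le C\,\mathbb E[\Psi_{n,j}\mathbf 1_EV_{k-1}]\,u_{k-1,m}\le C\sqrt\pi\,V_n^2\,u_{n,j}u_{k-1,m}.$$
Now use $u_{j,k-1}\ge e^{-\rho(j-k+1)}$ and the last claim of Lemma 8. This proves (19).

For $T\le1$, (20) follows from Lemma 8. For $T>1$, note that $|\xi_0-\xi_n|\le\ell_n\sum_iJ_{n-i}e^{-i/d}$. The event in (20) thus requires $J_{n-i}>cTe^{i/(2d)}$ for some $i$. Apply (11) and (19) with $j=k=n-i$, and sum over $i$. ∎

## B The renormalized exponent

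### B.1 The continuum model

The map $(z,s)\mapsto(e^{-1/d}z,es)$ preserves volume and maps boxes $B_p$ to boxes. Hence $u_{n,m}=u_{n-m,0}$. By Lemma 8 and Fekete's lemma, there is $\nu(\rho)$ with
$$|\log u_{n,0}+\nu n|\le C.\tag{21}$$

*Continuity.* After dividing time by $\rho$, equation (3) with zero input reads $S(p)=\sqrt\rho\,W(B_p^a)+\rho\int_{B_p^a}\tanh S$. The boxes no longer depend on $\rho$, and the jump rate is $\rho/s$. By Gronwall's inequality and dominated convergence, $u_{n,0}$ is continuous in $\rho$. Since (21) is locally uniform, $\nu$ is continuous.

*Positivity.* With probability at least $c$, step $n$ contains a jump after time $2s_n$. Condition on $\mathcal G_n$ and on the particle path. At the landing point, $S$ is the sum of a known number, a Gaussian of variance at least $\rho/2$ and a term bounded by $\rho$. Thus $|S|\ge1$ with probability at least $c$, whatever the input. Each step reduces the mean weight by a fixed factor, so $\nu>0$.

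*Upper bound.* With zero input, $\mathbb E|S(p)|\le\sqrt\rho+\rho$. Since $\operatorname{sech}^2y\ge e^{-2|y|}$, Jensen's inequality shows that a path with $J$ jumps has mean weight at least $e^{-2J(\rho+\sqrt\rho)}$. Averaging over $J$, which is Poisson with mean $\rho n$, gives $\nu\le\rho(1-e^{-2(\rho+\sqrt\rho)})$.

### B.2 The lattice model

**Lemma 10.** *The lattice model satisfies (21) with the same $\nu$.*

*Proof.* We have $u_{n,0}\le u_{n,m}\le e^{\rho m}u_{n,0}$. It therefore suffices to compare $u_{n,m}$ in the two models for one large fixed $m$.

Let $S$ and the particle belong to either model, and mark the other model by primes. Start both from zero input at $a=s_n$. Let $S'$ solve its own equation (3) with the noise $W'$ of Section A.2.

Corresponding faces of the two windows differ by at most $2$, and the drift is bounded by $1$. So $S'$ satisfies (16), with
$$|\varepsilon(p)|\le\frac C{\ell_k}+\sum_{j=k}^n\big|W(B_{p,j})-W(B'_{p,j})\big|\qquad\text{in step }k,$$
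where $B_{p,j}$ is the part of $B_p$ in step $j$. Let $\eta_{j,k}$ be the weighted supremum of the $j$th term, defined as for $\eta_k$, and put $\beta=1/(8d)$. By (G), conditionally on $\mathcal G_j$ and the particle path, $e^{(j-k)/2+2\beta k}\eta_{j,k}$ has a Gaussian tail.

For $n\ge j\ge k>m$, consider the following events. The bounds on their probabilities hold conditionally on $\mathcal G_j$, with $j=k$ in (c) and (d).

| | Event | Probability at most |
|---|---|---|
| (a) | $\eta_{j,k}>e^{-(j-k)/4-\beta k}$ | $C\exp(-ce^{(j-k)/2+2\beta k})$ |
| (b) | $J_j+\dots+J_k>q(j-k+\beta k)/30$ | $e^{2\rho(j-k+1)-q(j-k+\beta k)/30}$ |
| (c) | A jump in step $k$ is not allowed in the other model | $C/\ell_k$ |
| (d) | $\lvert G_k\rvert>e^{-\beta k/4}$ and $\Delta_k+\eta_k\le C_2e^{-\beta k/2}$ | $2\exp(-ce^{\beta k/2})$ |

The constant $C_2$ is chosen as follows. If no event (a) or (b) occurs, then $\eta_k\le Ce^{-\beta k}$, and Lemma 7 gives
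$$e^{J_k/q}(\Delta_k+\eta_k)\le\sum_{j\ge k}\eta_j\,e^{-(j-k)/5+3(J_j+\dots+J_k)/q}\le C_2e^{-\beta k/2}.$$

By (19) and (12), all the listed events together contribute at most $u_{n,m}/2$ to $\mathbb E\Psi_{n,m}$ once $m$ is large. Outside them, the right side of (17) is bounded, so $\Psi_{n,m}\le CZ\Psi'_{n,m}$.

Outside them the path is also admissible in both models. The ratio of its two densities is $\exp\int(Q'-Q)$, which is bounded because
$$|Q(s)-Q'(s)|\le\frac{C}{s\,\ell(s)}\tag{22}$$
is integrable on $(0,\rho]$. Girsanov's theorem, applied to each path, now gives $u_{n,m}\le Cu'_{n,m}$. Exchanging the models gives the reverse inequality. ∎

By (22), $e^{\int_{s_n}^\rho Q}\asymp e^{\rho n}$ on the lattice. Consequently
$$e^{\int_{s_n}^\rho Q}\,u_{n,0}\asymp R_n.\tag{23}$$

## C Proof of the response bounds

Let $s_{n+1}<r\le s_n$, and start the particle at $\xi(r)=i$. In every case covered by Proposition 4, the input $\zeta_n(p)$ is $W(\Omega(p)\times(0,s_n])$ plus a term bounded by $\rho s_n/s$. By Section A.1, $V_n$ has bounded moments of every order, conditionally on the particle path.

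**Upper bound.** Bound the weights before $s_n$ and the final factor $\operatorname{sech}^2S$ in (4) by $1$. Then (20) and (23) give
$$\Gamma_i(r)\le CR_n\,\mathbb E\big[V_n^2e^{-c\operatorname{dist}(\xi_n,U)/\ell_n}\,\big|\,\mathcal F_r\big].$$
We have $|\xi_n-i|\le3J\ell_n$, where the number $J$ of jumps before $s_n$ is Poisson with mean at most $\rho$. Jensen's inequality now gives (5).

**Lower bound.** Choose $H$ large. With probability at least $c$, there is no jump before $s_n$ and $\|\zeta_n\|_{n,i}\le H$. Conditionally on $\mathcal G_n$ and on this event, Lemma 8 gives $\mathbb E\Psi_{n,0}\ge c_Hu_{n,0}$.

By (15) and (20), for large constants $H'$ and $T$, at least half of this mean comes from the event
$$V_0\le H',\qquad|\xi_0-i|\le T\ell_n .$$
On that event, $S(\xi_0,\rho)=\zeta_0(\xi_0,\rho)$ is bounded. Hence, by (23),
$$e^{\int_r^\rho Q}\,\mathbb E\big[\Psi_{r,\rho}\operatorname{sech}^2S(\xi_0,\rho);\ |\xi_0-i|\le T\ell_n\big]\ge cR_n .$$

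Now restrict (4) to $|\xi_0-i|\le T\ell_n$, take expectations and sum over $i$. Only sites within distance $T\ell_n$ of $U$ contribute. By translation invariance, each of the $L^d$ cells of $U$ receives exactly the quantity on the left of the last display. This proves (6) and completes the proof of Proposition 4. ∎
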